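# An Optimal Sketch for Rescaled Hyperbolic Functions Regression, and Attention at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are built from attention units, and a line of work studies these units through regression. Gao, Song and Yin introduced the rescaled problem $\min_x \|u(x)-\langle u(x),\mathbf 1_n\rangle b\|_2$, where $A\in\mathbb R^{n\times d}$ and $u(x)$ is $\exp(Ax)$, $\cosh(Ax)$ or $\sinh(Ax)$. Their sketching guarantee is local. It needs bounded weights, strong regularization and a warm start.

We show that one oblivious linear sketch with $O(\epsilon^{-2}d\log(en/d))$ rows preserves this loss at every $x$ to relative error $\epsilon$, with no assumption on $A$, $b$ or $x$. This size is optimal, even for sketches that know $A$ and for arbitrary decoders.

We then prove a restricted isometry theorem: $O(\epsilon^{-2}d\log n)$ rows preserve *all pairwise distances* on the image of a $d$-dimensional subspace under exp, cosh, sinh, tanh, sigmoid or softmax. There is no additive error, and no dependence on a radius, Lipschitz constant, degree or reach. In particular, the $n\times n$ attention matrices of a fixed input, over all query and key weights, embed in $O(\epsilon^{-2}d^2\log n)$ dimensions. The theorem also gives exact recovery for generative networks with a sigmoid output, without a bound on saturation.

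## 1 Introduction

Transformers [VSP+17] are the architecture behind current LLMs, and their characteristic step is attention. Fitting one attention layer to a target is a nonlinear least-squares problem.

**Definition 1.1 (Attention optimization).** Let $A_1,A_2,A_3,B\in\mathbb R^{n\times d}$. For $X,Y\in\mathbb R^{d\times d}$, let $P(X)$ be the row-wise softmax of $A_1XA_2^\top$, and let $R(X,Y):=P(X)A_3Y-B$. The goal is to minimize $\|R(X,Y)\|_F$.

Exponential regression [LSZ23] and softmax regression [DLS23] isolate one row of this problem. Gao, Song and Yin [GSY23] moved the normalizer onto the target, which lets one treat three functions together.

**Definition 1.2 (Rescaled hyperbolic regression [GSY23]).** Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, and $u(x)=f(Ax)$ with $f\in\{\exp,\cosh,\sinh\}$. The goal is to minimize
$$\|u(x)-\langle u(x),\mathbf 1_n\rangle\, b\|_2 .$$

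These works bring sketching to attention by resampling a Hessian in each Newton step. The analysis of [GSY23] assumes that $A$, $b$ and the optimum have norm at most $R$, and it adds a regularizer that dominates the Hessian. Its starting point must be exponentially close, in $R^2$, to the optimum.

Linear regression has a global theory. One random matrix, drawn without seeing the data, preserves the loss at every point [Sar06]. The proof uses the fact that all residuals lie in a low-dimensional subspace. Hyperbolic residuals can span $\mathbb R^n$, and they can be arbitrarily small differences of arbitrarily large terms. This leads to the question:

<p align="center"><i>Does one small sketch preserve the whole landscape of hyperbolic regression and attention, with relative error and unbounded weights?</i></p>

**Our contributions.**

- We determine the optimal sketch size for Definition 1.2, up to a constant factor in $n$, $d$ and $\epsilon$ jointly.
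- We preserve all pairwise distances for hyperbolic, sigmoid and softmax maps, using a number of rows linear in the number of parameters.
- We apply these results to attention and to compressed sensing with generative networks.

### 1.1 Our Results

**Theorem 1.3 (Main result, informal version of Theorems F.1 and E.2).** For every $A$ and $b$, a Gaussian matrix $S$ with $m=O(\epsilon^{-2}d\log(en/d))$ rows satisfies, with high probability,
$$\|Su(x)-t\,Sb\|_2=(1\pm\epsilon)\,\|u(x)-tb\|_2\qquad\text{for all }x\in\mathbb R^d,\ t\in\mathbb R .$$
Conversely, when this $m$ is at most a small multiple of $n$, finding a $(1+\epsilon)$-approximate solution from linear measurements of $b$ requires $\Omega(m)$ measurements.

Taking $t=\langle u(x),\mathbf 1_n\rangle$ covers Definition 1.2 and, after division by $t$, softmax regression. Taking $t=1$ covers the losses of [LSZ23]. The lower bound holds for the unconstrained problem when $f=\exp$. For cosh and sinh it uses a constraint set. Some constraint is needed for sinh, where $x=0$ has loss zero.

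**Theorem 1.4 (All distances, informal version of Theorem F.2).** Let $\psi$ be exp, cosh, sinh, tanh, sigmoid or softmax. For every $A$, a Gaussian matrix with $O(\epsilon^{-2}d\log n)$ rows satisfies, with high probability,
$$\|S\psi(Ax)-S\psi(Ax')\|_2=(1\pm\epsilon)\,\|\psi(Ax)-\psi(Ax')\|_2\qquad\text{for all }x,x'\in\mathbb R^d .$$

For exp, cosh and sinh, Theorem E.2 gives a matching lower bound when $n\ge d^{1+\Omega(1)}$.

**Theorem 1.5 (Attention, informal version of Corollary F.3).** A sketch with $O(\epsilon^{-2}d^2\log n)$ rows preserves $\|P(X)-P(X')\|_F$ for all $X,X'$ to relative error $\epsilon$. A sketch of the same size preserves $\|R(X,Y)\|_F$ for all $X,Y$ to relative error $\epsilon$ plus additive error $2^{-n}\|A_3Y\|_F$.

These theorems concern sketch size. The sketched problems are still nonconvex, and we do not claim a polynomial-time global solver.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes definitions. Section 4 explains the ideas. Section 5 states the two structural lemmas, and Section 6 gives the algorithm. Section 7 concludes. The appendix contains the proofs.

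## 2 Related Work

**Embeddings of nonlinear sets.** Bora, Jalal, Price and Dimakis [BJPD17] obtain relative error for piecewise linear networks. For Lipschitz maps, they need a bounded domain and an additive error. Gajjar and Musco [GM21] remove the bound on the domain for activations with linear asymptotes. They obtain additive error for the sigmoid, and relative error for the *norms* $\|\tanh(Ax)\|_2$. Their relative bounds do not cover differences, and their hypotheses exclude exponential growth.

The closest result we know is by Scott, Plan and Yılmaz [SPY26]. They prove exact recovery for networks with a sigmoid output, for signals whose entries lie in a window $[\delta,1-\delta]$ fixed in advance. They note that their piecewise linear approximation would need infinitely many pieces to treat every signal. Corollary F.4 removes the window.

**Manifolds, varieties and fewnomials.** Manifold embeddings depend on quantities such as volume and reach [BW09, Dir16]. Bounds for polynomial maps depend on the degree [ZK23]. Neither gives a bound that is uniform in $A$. Khovanskii's theory [Kho91], as used by Karpinski and Macintyre [KM97], is uniform in $A$, but it leads to bounds quadratic in $d$.

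**Borrowed ideas.** Eliminating the linear variables in Lemma B.2 follows the idea of Gale duality [BS07], and Lemma B.1 counts zeros with Wronskians as in [KPT15]. Lemma C.2 uses a maximum-volume basis, also called a barycentric spanner [AK04]. It can be viewed as a quantitative linear case of the preparation theorems in [LR97]. Our lower bound uses the Gaussian channel argument of Price and Woodruff [PW11].

## 3 Preliminaries

Section 3.1 defines the functions we study. Section 3.2 defines two ways of approximating a set.

**Notation.** We assume $n\ge2$ and $1\le d\le n$. Scalar functions act entrywise, and $\circ$ is the entrywise product. For $I\subseteq[n]$, the vector $y_I$ agrees with $y$ on $I$ and is zero elsewhere. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

A *Gaussian sketch* is an $m$-row matrix with independent $N(0,1/m)$ entries. A matrix $S$ is an *$\epsilon$-embedding* of a set $T$ if $\big|\|Sy\|_2-\|y\|_2\big|\le\epsilon\|y\|_2$ for all $y\in T$. The *chords* of a map are the differences of two of its values.

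### 3.1 General Functions: Definitions

**Definition 3.1.** For $f=\exp,\cosh,\sinh$ respectively, let
$$q=0,\,-1,\,1,\qquad f_0=0,\,1,\,0,\qquad \mathcal I=(0,\infty),\ (1,\infty),\ \mathbb R .$$
Let $g:=f-f_0$. Let $f^{-1}:\mathcal I\to\mathbb R$ be the inverse, with the positive branch for cosh. Write
$$v(x):=f'(Ax),\qquad \alpha(x):=\langle u(x),\mathbf 1_n\rangle,\qquad c(x):=u(x)-\alpha(x)b .$$

**Fact 3.2.** For all three functions, $(f')^2=f^2+q$ and
$$f(s)-f(s')=2f'\Big(\frac{s+s'}2\Big)\sinh\Big(\frac{s-s'}2\Big).$$

**Definition 3.3.** Given a partition of $[n]$, the *block softmax* applies softmax separately to each block.

### 3.2 Flat Sets and Tame Sets

**Definition 3.4.** A set $T\subseteq\mathbb R^n$ is *$(K,\eta)$-flat* if there are at most $e^K$ subspaces, each of dimension at most $K$, such that every $y\in T$ is within $\eta\|y\|_2$ of one of them.

**Definition 3.5.** A *monomial set of dimension $k$* has the form $\{\kappa\circ e^z:z\in L\}$, where $\kappa\in\mathbb R^n$ and $L$ is a subspace of dimension at most $k$.

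A set $T$ is *$k$-tame* if, for every $\eta\in(0,1/2)$, there are at most $(n/\eta)^k$ monomial sets of dimension $k$ with the following property. Every $y\in T$ equals $e^\xi\circ y'$, with $y'$ in one of these sets and $\|\xi\|_\infty\le\eta$.

## 4 Technique Overview

A Gaussian sketch embeds a flat set by a union bound. The task is to prove flatness when the terms of a difference almost cancel.

**Residuals.** Call a coordinate tight if $f((Ax)_i)$ nearly equals $tb_i$. On the other coordinates, the two terms can be approximated separately. On a tight coordinate we linearize, and the residual is close to
$$\pm\sqrt{t^2b_i^2+q}\,\big((Ax)_i\mp f^{-1}(tb_i)\big).$$
This expression is affine in $x$, so all the nonlinearity is carried by one scalar $t$. Linear combinations of the functions $f^{-1}(tb_i)$ have only polynomially many zeros. This bounds both the number of tight sets and the number of directions, however deep the cancellation is.

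**Chords.** When both endpoints move, there is no single nonlinear parameter. Smoothness and monotonicity are not enough either. If the derivative of an increasing function lists all positive rational vectors along the integers, its chords approach every direction in the positive orthant, already for $d=2$.

We use Fact 3.2, which turns a difference into a product. Tame sets are closed under products, so it is enough to treat each factor. Since $\sinh(s)\approx s$ near zero, the key step is that *a linear subspace is tame*. A maximum-volume basis, chosen after dividing each row by its own value, writes every coordinate as a sum with little cancellation. Such a sum is nearly a fixed multiple of its largest term.

**Softmax.** We compare each entry with the largest entry in its block. This writes a chord as the image of a tame vector under a linear map, with only polynomial loss in norm.

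**Lower bound.** Each pair of columns of $A$ selects a position in one block. We hide a weak spike in each block of a Gaussian target. A near-optimal solution locates a constant fraction of the spikes, while each measurement carries only $O(\epsilon^2)$ information about them.

## 5 Properties of Residuals and Chords

The upper bounds rest on two lemmas, proved in Appendices B and C.

**Lemma 5.1 (Informal version of Lemma B.5).** The set $\{u(x)-tb:x\in\mathbb R^d,\ t\in\mathbb R\}$ is $(O(d\log\frac{n}{d\eta}),\eta)$-flat.

**Lemma 5.2 (Informal version of Lemmas C.4 and C.5).** For each $\psi$ in Theorem 1.4, the chords of $x\mapsto\psi(Ax)$ form an $(O(d\log\frac n\eta),\eta)$-flat set.

## 6 Regression Algorithm

The algorithm compresses $b$ before $A$ is known. It allows any constraint set $\mathcal X$ and any penalty $L_{\rm reg}\ge0$, including zero. Let $L(x):=0.5\|c(x)\|_2^2+L_{\rm reg}(x)$.

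> **Algorithm 1: Sketch-and-solve for rescaled hyperbolic regression**
>
> 1. Set $m\gets\lceil C\epsilon^{-2}(d\log(en/d)+\log(1/\delta))\rceil$.
> 2. Draw a Gaussian sketch $S$ with $m$ rows. If $m>n$, use $S=I_n$.
> 3. Maintain $\widetilde b=Sb$ under additive updates to $b$.
> 4. On receiving $A$, form $\widetilde L(x):=0.5\|Su(x)-\alpha(x)\widetilde b\|_2^2+L_{\rm reg}(x)$.
> 5. Return an approximate minimizer $\widetilde x$ of $\widetilde L$ over $\mathcal X$.

Theorem F.1 transfers the approximation ratio of any solver for $\widetilde L$ to $L$. The guarantee holds at all points at once, so the solver may be iterative and may depend on $S$.

## 7 Conclusion

Hyperbolic regression admits a global relative-error sketch, and its optimal size is $\Theta(\epsilon^{-2}d\log(en/d))$. Nearly the same size preserves all pairwise distances, including those between softmax outputs. Two questions remain open here. One is whether $\log n$ can be replaced by $\log(en/d)$ in Theorem 1.4. The other is whether the exponentially small additive term in Theorem 1.5 can be removed.

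---

# Appendix

**Roadmap.** Appendix A collects tools. Appendices B, C and D treat residuals, chords and attention outputs. Appendix E proves the lower bound. Appendix F states and proves the main theorems.

## A Preliminaries

Section A.1 quotes known results. Section A.2 shows how signs determine a direction, and Section A.3 turns flatness into an embedding.

Several proofs attach to each vector a *record*. This is discrete data that determines the approximating subspace or monomial set. We then count records.

### A.1 Tools from Previous Work

**Fact A.1 ([War68, PR93]).** A list of $N$ polynomials of degree at most $D\ge1$ in $k$ real variables has at most $(CD(1+N/k))^k$ sign vectors in $\{-,0,+\}^N$.

**Fact A.2 ([BLS+99, Section 3.5]).** If $H$ has full column rank, the signs of its maximal minors determine the set $\{\operatorname{sign}(Hy)\}$ of all its sign vectors.

**Fact A.3 (see [Pol22, KPT15]).** Let $h_1,\dots,h_s$ be linearly independent analytic functions on an open interval. Then no Wronskian $W_k=W(h_1,\dots,h_k)$ vanishes identically. On a subinterval where $W_1,\dots,W_s$ have no zeros, a nontrivial linear combination of the $h_j$ has at most $s-1$ zeros.

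**Fact A.4 ([DS01]).** Let $S$ be a Gaussian sketch, $V$ a subspace of dimension $k$, and $s>0$. With probability at least $1-2e^{-s^2/2}$, every unit vector $y\in V$ satisfies $\big|\|Sy\|_2-1\big|\le(\sqrt k+s)/\sqrt m$.

### A.2 Profiles

**Definition A.5.** For an integer $M\ge1$, the *$M$-profile* of $y\in\mathbb R^n$ is the list of signs of $y_i-\tau y_j$, over $i,j\in[n]$ and $\tau\in\frac1M\mathbb Z\cap[-1,1]$.

**Lemma A.6.**

- **Part 1.** The profile of a nonzero $y$ determines an index $j$ maximizing $|y_j|$, and confines each $y_i/y_j$ to an interval of length $1/M$. The same holds for every nonzero subvector.
- **Part 2.** The profile determines a line through the origin within $(\sqrt n/M)\|y\|_2$ of $y$.
- **Part 3.** A monomial set of dimension $k\ge1$ has $(nM)^{O(k)}$ profiles.

*Proof.* The values $\tau=0,\pm1$ give the signs of the entries and the order of their magnitudes. The other values locate the ratios. This proves Part 1, and rounding the ratios proves Part 2.

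For Part 3, the sign of $\kappa_ie^{z_i}-\tau\kappa_je^{z_j}$ is either constant or the sign of an affine function of $z$. Apply Fact A.1. ∎

### A.3 From Flatness to an Embedding

**Lemma A.7.** Suppose that

- $\epsilon,\delta\in(0,0.1)$, and $T\subseteq\mathbb R^n$ is $(K,\eta)$-flat with $K\ge1$;
- $C\epsilon^{-2}(K+\log(1/\delta))\le m\le n$;
- $\eta\le\frac\epsilon8\sqrt{m/n}$.

Then, with probability at least $1-\delta$, a Gaussian sketch $S$ is an $\epsilon$-embedding of $T$ and $\|S\|\le3\sqrt{n/m}$.

*Proof.* By Fact A.4 and a union bound, $S$ is an $\epsilon/2$-embedding of all $e^K$ subspaces with probability at least $1-\delta/2$. Fact A.4 with $V=\mathbb R^n$ and $s=\sqrt m$ gives the norm bound with the same probability.

For $y\in T$, let $y'$ be its orthogonal projection onto the nearest subspace. Then
$$\big|\|Sy\|_2-\|y\|_2\big|\le(\|S\|+1)\|y-y'\|_2+\tfrac\epsilon2\|y'\|_2\le\big(4\eta\sqrt{n/m}+\tfrac\epsilon2\big)\|y\|_2\le\epsilon\|y\|_2 .\qquad∎$$

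## B General Function: Residuals Are Flat

Section B.1 counts zeros and sign vectors. Section B.2 treats two special sets, and Section B.3 combines them.

### B.1 Counting Zeros and Sign Vectors

**Lemma B.1.** Let the affine functions $\ell_1,\dots,\ell_s$ map an open interval $U$ into $\mathcal I$. Then
$$\Phi(t)=\lambda_0+\sum_{j=1}^s\lambda_jf^{-1}(\ell_j(t))$$
either vanishes identically or has at most $3s^4$ zeros in $U$.

*Proof.* We may assume $\Phi'\not\equiv0$. By Fact 3.2, $\Phi'$ is a linear combination of the functions $h_j=Q_j^{-1/2}$, where $Q_j=\ell_j^2+q>0$ on $U$. Keep a linearly independent subfamily with the same span.

By induction, $h_j^{(i)}$ is $Q_j^{-1/2-i}$ times a polynomial of degree at most $i$. Hence $W_k$ is $\prod_{j\le k}Q_j^{1/2-k}$ times a polynomial of degree at most $2k(k-1)$. This polynomial is nonzero by Fact A.3. The Wronskians therefore have at most $2s^3$ zeros in total.

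By Fact A.3 again, $\Phi'$ has at most $2s^3+(2s^3+1)(s-1)\le3s^4-1$ zeros. Rolle's theorem finishes the proof. ∎

**Lemma B.2.** Let $N\ge d$, let $a_1,\dots,a_N\in\mathbb R^d$, and let $\ell_1,\dots,\ell_N$ be affine functions of one variable. Then the functions $f(\langle a_j,x\rangle)-\ell_j(t)$ have at most $(2N/d)^{O(d)}$ sign vectors over $(x,t)\in\mathbb R^{d+1}$.

*Proof.* Cut the $t$-axis wherever a nonconstant $\ell_j$ meets an endpoint of $\mathcal I$. This gives at most $2N+1$ pieces, each a point or an open interval.

On a piece, put $\gamma_j(t)=f^{-1}(\ell_j(t))$ if $\ell_j$ lies in $\mathcal I$ there, and $\gamma_j=0$ otherwise. The piece and the two signs of $\langle a_j,x\rangle\pm\gamma_j(t)$ determine the sign of $f(\langle a_j,x\rangle)-\ell_j(t)$.

Restrict $x$ to the span of the $a_j$ and use coordinates on that span. Let $H(t)$ have the $2N+1$ rows $(a_j,\pm\gamma_j(t))$ and $(0,1)$. It has full column rank and at most $d+1$ columns, so it has $(2N/d)^{O(d)}$ maximal minors. Expanding along the last column shows that each minor has the form in Lemma B.1 with $s\le d+1$.

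Cut each interval again at the zeros of all minors that do not vanish identically on it. Since $N\le(2N/d)^d$, there are still $(2N/d)^{O(d)}$ pieces. On each piece, Fact A.2 shows that the set of sign vectors of $H(t)$ does not depend on $t$. By Fact A.1, this set has size $(2N/d)^{O(d)}$. ∎

### B.2 Two Special Sets

**Lemma B.3.** Fix $I\subseteq[n]$ and $\eta\in(0,1/2)$. Then $\{g(Ax)_I:x\in\mathbb R^d\}$ is $(O(d\log\frac n{d\eta}),\eta)$-flat.

*Proof.* Let $y=g(Ax)_I\ne0$ and $t=\|y\|_2$. Record the signs of $y_i-\tau t$ for $i\in I$. Here $\tau$ ranges over $\pm d^{-1/2}$ and the multiples of $\eta/\sqrt n$ between them. These are $O(n\sqrt{n/d}/\eta)$ functions of the form in Lemma B.2, so there are $(n/(d\eta))^{O(d)}$ records.

A record identifies the coordinates with $|y_i|>t/\sqrt d$, and there are fewer than $d$ of them. It determines every other $y_i/t$ to within $\eta/\sqrt n$. So $y$ is within $\eta t$ of the span of those coordinate vectors and one more vector fixed by the record. ∎

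**Lemma B.4.** Suppose that

- $J\subseteq[n]$, $\kappa\in\mathbb R^n$, $\sigma\in\{\pm1\}^n$ and $\theta\in(0,1/2)$ are fixed;
- $U$ is the open interval of all $t$ with $tb_i\in\mathcal I$ for every $i\in J$;
- $\gamma_i(t)=\sigma_if^{-1}(tb_i)$ for $i\in J$.

Then there are $(n/\theta)^{O(1)}$ subspaces of dimension at most $d+1$ such that every $y=\kappa\circ(Ax-\gamma(t))_J$ with $t\in U$ is within $\theta\|y\|_2$ of one of them.

*Proof.* Let $V=\{\kappa\circ(Ax)_J:x\in\mathbb R^d\}$. The projection $\phi(t)$ of $y$ onto $V^\perp$ does not depend on $x$. Its entries are fixed linear combinations of the $\gamma_i(t)$.

Take $M=\lceil\sqrt n/\theta\rceil$. By Lemma B.1, each function $\phi_i-\tau\phi_j$ is identically zero or has at most $3n^4$ zeros. Hence $\phi(t)$ has $(n/\theta)^{O(1)}$ different $M$-profiles.

By Lemma A.6, each profile gives a line $\Lambda$ whose distance from $\phi(t)$ is at most $\theta\|\phi(t)\|_2\le\theta\|y\|_2$. Use the subspaces $V+\Lambda$. ∎

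### B.3 Combining the Bounds

**Lemma B.5.** For all $A$, $b$ and $\eta\in(0,1/2)$, the set $\{u(x)-tb:x\in\mathbb R^d,\ t\in\mathbb R\}$ is $(O(d\log\frac n{d\eta}),\eta)$-flat.

*Proof.* Put $\theta=\eta/6$, $z=Ax$ and $\beta=tb-f_0\mathbf 1_n$. The residual is $r=g(z)-\beta$. Call $i$ *tight* if $|r_i|<\theta|\beta_i|$. Let $J$ be the set of tight coordinates and $I$ its complement. Put $\sigma_i=-1$ if $f=\cosh$ and $z_i<0$, and $\sigma_i=1$ otherwise.

**Step 1. Record $J$ and $\sigma$.** A coordinate is tight exactly when $g(z_i)-(1-\theta)\beta_i$ and $g(z_i)-(1+\theta)\beta_i$ have opposite nonzero signs. By Lemma B.2 and Fact A.1, there are $(2n/d)^{O(d)}$ possible pairs $(J,\sigma)$.

**Step 2. The coordinates in $I$.** Here $|g(z_i)|\le|r_i|+|\beta_i|\le2|r_i|/\theta$. Apply Lemma B.3 to $g(z)_I$ with accuracy $\theta^2$, and add $b_I$ and $(\mathbf 1_n)_I$ to each subspace. One of the resulting subspaces is within $2\theta\|r\|_2$ of $r_I$. If $J$ is empty, we are done.

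**Step 3. Linearize on $J$.** For $i\in J$ we have $\beta_i\neq0$ and $g(z_i)/\beta_i\in(1-\theta,1+\theta)$. For exp and cosh this forces $\beta_i>0$. In all three cases, $tb_i\in\mathcal I$ and $b_i\ne0$.

Put $\gamma_i(t)=\sigma_if^{-1}(tb_i)$. The function $g$ is monotone between $z_i$ and $\gamma_i(t)$, so the mean value theorem gives
$$r_i=g'(\zeta_i)\,(z_i-\gamma_i(t)),\qquad g(\zeta_i)/\beta_i\in[1-\theta,1+\theta].$$
By Fact 3.2, $g'(\zeta_i)=\sigma_i\,\omega(g(\zeta_i))$. Here $\omega(s)$ is $s$, $\sqrt{s^2+2s}$ or $\sqrt{s^2+1}$ respectively, with $s>0$ in the first two cases. For $\lambda>0$, the ratio $\omega(\lambda s)/\omega(s)$ lies between $1$ and $\lambda$. Therefore
$$\frac{g'(\zeta_i)}{\sigma_iw_i}\in[1-\theta,1+\theta],\qquad w_i:=\omega(\beta_i)=\sqrt{t^2b_i^2+q}.$$

**Step 4. Freeze the weights.** Let $s=\min_{i\in J}(t^2+q/b_i^2)>0$. Then $w_i=|b_i|\sqrt{s+\Delta_i}$, where
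$$\Delta_i=q/b_i^2-\min_{j\in J}q/b_j^2\ \ge0$$
does not depend on $t$. Let $M=\lceil\theta^{-2}\rceil$, and record the position of $s$ among the points $k\theta\Delta_i$, for $i\in J$ and $k\in[M]$. There are $O(nM)$ possibilities. Split $J$ into two sets.

- Let $J_1$ contain the $i$ with $s\ge M\theta\Delta_i$. Then $\Delta_i\le\theta s$. Put $\kappa_i=\sigma_i|b_i|$.
- Let $J_2$ contain the rest. The record gives $k\ge0$ with $k\theta\Delta_i\le s<(k+1)\theta\Delta_i$. Put $\kappa_i=\sigma_i|b_i|\sqrt{(1+k\theta)\Delta_i}$.

The ratio $\sigma_iw_i/(\sqrt s\,\kappa_i)$ on $J_1$ and the ratio $\sigma_iw_i/\kappa_i$ on $J_2$ both lie in $[1,1+\theta]$. Define
$$\widetilde r=\sqrt s\;\kappa\circ(z-\gamma(t))_{J_1}+\kappa\circ(z-\gamma(t))_{J_2}.$$
For $i\in J$ we get $r_i=\rho_i\widetilde r_i$ with $\rho_i\in[1-\theta,(1+\theta)^2]$. Hence $\|r_J-\widetilde r\|_2\le2\theta\|r\|_2$.

**Step 5. Add the subspaces.** The record fixes $J_1,J_2,\kappa$ and $\sigma$. Apply Lemma B.4 to the two parts of $\widetilde r$. The scalar $\sqrt s$ does not affect relative distance to a subspace. The parts have disjoint supports, so the combined error is at most $\theta\|\widetilde r\|_2\le2\theta\|r\|_2$.

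Add these two subspaces to the one from Step 2. Their sum is within $6\theta\|r\|_2=\eta\|r\|_2$ of $r$. Since $\log n\le d\log(en/d)$, both the dimension and the logarithm of the number of choices are $O(d\log\frac n{d\eta})$. ∎

## C General Function: Chords Are Flat

Section C.1 gives basic properties of tame sets. Section C.2 proves that subspaces are tame. Sections C.3 and C.4 treat entrywise maps and softmax.

### C.1 Basic Properties of Tame Sets

**Lemma C.1.** Let $T$ and $T'$ be $k$-tame, with $k\ge1$.

- **Part 1.** The set $\{y\circ y':y\in T,\ y'\in T'\}$ is $4k$-tame.
- **Part 2.** If no vector in $T$ has a zero entry, the entrywise inverses form a $k$-tame set.
- **Part 3.** For every $\eta\in(0,1/2)$, the set $T$ is $(O(k\log\frac n\eta),\eta)$-flat.

*Proof.* Products and inverses of monomial sets are monomial sets, and dimensions at most add. Using accuracy $\eta/2$ for each factor proves Part 1, and Part 2 is immediate.

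For Part 3, use accuracy $\eta/4$. Each $y\in T$ is then within $\frac\eta2\|y\|_2$ of some $y'$ in one of the monomial sets, and $\|y'\|_2\le2\|y\|_2$. Apply Parts 2 and 3 of Lemma A.6 to $y'$, with $M=\lceil4\sqrt n/\eta\rceil$. ∎

### C.2 A Subspace Is Tame

**Lemma C.2.** The column space of any $A\in\mathbb R^{n\times d}$ is $O(d)$-tame.

*Proof.* Let $a_i$ be the rows of $A$. The zero vector forms a monomial set, so let $h=Ax\ne0$, with support $I$.

Among the vectors $a_i/h_i$ with $i\in I$, choose a basis of their span that has maximum volume. Let $B\subseteq I$ be its index set. By Cramer's rule, every $a_i/h_i$ has coefficients of magnitude at most $1$ in this basis.

Write $a_i=\sum_{j\in B}c_{ij}a_j$. The numbers $c_{ij}$ depend only on $A$ and $B$, and the coefficients just mentioned are $c_{ij}h_j/h_i$. Thus
$$h_i=\sum_{j\in B}c_{ij}h_j,\qquad |c_{ij}h_j|\le|h_i|\qquad(i\in I,\ j\in B).\tag{1}$$

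Record $B$ and the signs of $h$. There are $n^{O(d)}$ possibilities, by Fact A.1. Given these, the array $(c_{ij}h_j)_{i\in I,j\in B}$ lies in a fixed monomial set of dimension $d$, parametrized by $(\log|h_j|)_{j\in B}$. Record the $M$-profile of this array, with $M=\lceil2d/\eta\rceil$. By Lemma A.6, there are $(n/\eta)^{O(d)}$ records in total.

For each $i\in I$, the record identifies a largest term in (1), with index $k(i)$. It also gives the ratio of every term to that one, to within $1/M$. Summing the rounded ratios gives a number $\kappa_i$, fixed by the record, such that
$$|h_i-\kappa_ih_{k(i)}|\le\frac dM\,|c_{i,k(i)}h_{k(i)}|\le\frac\eta2|h_i|,$$
where the second step uses (1).

Hence $h_i=e^{\xi_i}\kappa_ih_{k(i)}$ with $|\xi_i|\le\eta$. The signs of $h$ are fixed by the record. So the vector $(\kappa_ih_{k(i)})_{i\in I}$, padded with zeros, lies in a fixed monomial set of dimension $d$. ∎

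### C.3 Entrywise Maps

**Lemma C.3.** For $f\in\{\exp,\cosh,\sinh\}$ and a subspace $L$ of dimension at most $d$, the set $f(L)$ is $O(d)$-tame.

*Proof.* Cut the real line at $-1$, $0$ and $1$. On each of the four intervals,
$$f(s)=\pm s^ae^{\lambda s}\phi(s),$$
where $a\in\{0,1\}$, $\lambda\in\{-1,0,1\}$, and $\phi$ is monotone with values in $[1/4,2]$. For exp take $\phi=1$, and for cosh take $\phi=(1+e^{-2|s|})/2$. For sinh take $\phi=\sinh(s)/s$ when $|s|\le1$, and $\phi=(1-e^{-2|s|})/2$ otherwise.

Subdivide into $O(1/\eta)$ intervals on which $\log\phi$ varies by at most $\eta/2$. For $h\in L$, record the interval of each $h_i$. Also record a monomial set $\{\kappa\circ e^z:z\in L'\}$ that approximates $h$ to accuracy $\eta/2$. By Fact A.1 and Lemma C.2, there are $(n/\eta)^{O(d)}$ records.

Given the record,
$$f(h_i)=e^{\xi_i}\kappa_i'\exp(a_iz_i+\lambda_ih_i),\qquad|\xi_i|\le\eta,$$
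with $\kappa'_i,a_i,\lambda_i$ fixed. The vector of exponents is a fixed linear function of $(z,h)\in L'\times L$, so it lies in a subspace of dimension $O(d)$. ∎

**Lemma C.4.** Let $\psi$ be exp, cosh, sinh, tanh or sigmoid. The chords of $x\mapsto\psi(Ax)$ form an $O(d)$-tame set. In particular, this set is $(O(d\log\frac n\eta),\eta)$-flat for every $\eta\in(0,1/2)$.

*Proof.* For the first three functions, combine Fact 3.2 with Lemmas C.3 and C.1. For tanh, use
$$\tanh s-\tanh s'=\frac{\sinh(s-s')}{\cosh s\,\cosh s'}$$
in the same way. The sigmoid equals $(1+\tanh(s/2))/2$. ∎

### C.4 Softmax

**Lemma C.5.** Let $p(x)$ be a block softmax of $Ax$. For every $\eta\in(0,1/2)$, the chords of $p$ form an $(O(d\log\frac n\eta),\eta)$-flat set.

*Proof.* **Step 1. Values.** Let $\theta\in(0,1/2)$ and $z=Ax$. Record the $M$-profile of $e^z$, with $M=\lceil2n/\theta\rceil$. There are $(n/\theta)^{O(d)}$ records.

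The record selects a largest entry in each block. Let $\pi(i)$ be the selected index in the block of $i$. Then
$$p_i=e^{z_i-z_{\pi(i)}}/Z_i,\qquad Z_i=\sum_{j\text{ in the block of }i}e^{z_j-z_{\pi(i)}}\ge1 .$$
The record determines the numerator to within $1/M$, and $Z_i$ to within $n/M$. This has two consequences. First, replacing $Z_i$ by a constant shows that $\{p(x)\}$ is $O(d)$-tame. Second, the record determines $\widetilde p\in[0,1]^n$ with $\|p-\widetilde p\|_\infty\le\theta$.

**Step 2. Differences.** Let $p=p(x)$, $p'=p(x')$, $\Delta=p'-p$ and $h=A(x'-x)$. Fix the record of $x$, and define
$$y_i:=\Delta_i-\frac{p_i}{p_{\pi(i)}}\Delta_{\pi(i)}=p_i'\big(1-e^{-(h_i-h_{\pi(i)})}\big).$$

The vector $(h_i-h_{\pi(i)})_i$ lies in a fixed subspace of dimension at most $d$, and $1-e^{-s}=2e^{-s/2}\sinh(s/2)$. By Step 1 and Lemmas C.3 and C.1, the vectors $y$ form an $(O(d\log\frac n\theta),\theta)$-flat set. Since $p_i\le p_{\pi(i)}$, we also have $\|y\|_2\le2\sqrt n\|\Delta\|_2$.

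The sum of $y$ over the block of $i$ is $-\Delta_{\pi(i)}/p_{\pi(i)}$. Hence $\Delta=G_py$, where $G_p=I_n-\operatorname{diag}(p)E$ and $E$ is the block-diagonal all-ones matrix. We have $\|G_p-G_{\widetilde p}\|\le n\theta$ and $\|G_{\widetilde p}\|\le2n$.

If $y$ is within $\theta\|y\|_2$ of a subspace $V$, then
$$\operatorname{dist}(\Delta,G_{\widetilde p}V)\le3n\theta\|y\|_2\le6n^{3/2}\theta\|\Delta\|_2 .$$
Take $\theta=\eta/(6n^{3/2})$, and use the subspaces $G_{\widetilde p}V$ over all records. ∎

## D Attention Outputs

The value matrix allows cancellation among $n$ terms, which Lemma C.5 does not control. Polynomial approximation handles this at the price of an additive term.

**Lemma D.1.** Let $\gamma\in(0,0.1)$ and $K=Cd^2\log(n\log(1/\gamma))$. There is a $(K,\frac1{8n})$-flat set in $\mathbb R^{n\times d}$ that contains, for every $X$ and $Y$, a matrix $\widetilde R$ with
$$\|R(X,Y)-\widetilde R\|_F\le\frac\gamma{5n}\|A_3Y\|_F .$$

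*Proof.* Let $z=A_1XA_2^\top$ and $T=\log(C'n^3/\gamma)$, for a large constant $C'$. Record the signs of all $z_{ij}-z_{ik}$ and $z_{ij}-z_{ik}+T$. By Fact A.1, there are $n^{O(d^2)}$ records.

A record identifies a largest logit in each row. Subtract it from that row. Replace the exponential of a shifted logit by $0$ if the logit is below $-T$, and by its Taylor polynomial of degree $\lceil e^2T\rceil$ otherwise. Each replacement has error at most $e^{-T}$, so every row sum stays above $1/2$.

Normalizing gives $\widetilde P$ with $\|P(X)-\widetilde P\|=O(n^2e^{-T})\le\gamma/(5n)$. Put $\widetilde R=\widetilde PA_3Y-B$.

Given the record, the entries of $\widetilde R$ are rational functions of degree $O(T)$ in $2d^2$ variables, with positive denominators. By Fact A.1, $\widetilde R$ has $(nT)^{O(d^2)}$ different $8n^2$-profiles. Apply Part 2 of Lemma A.6 in dimension $nd\le n^2$. ∎

## E Lower Bound

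Section E.1 defines a planted problem. Section E.2 reduces it to regression and to embedding chords.

### E.1 A Planted Problem

Let $m_*=\epsilon^{-2}d\log(en/d)$. Throughout this appendix we assume
$$\epsilon\le c_0,\qquad d\ge1/c_0,\qquad m_*\le c_0n.\tag{2}$$
We first choose a large absolute constant $C_1$, and then a small absolute constant $c_0$. In particular, $\theta:=C_1\epsilon\le1$. No constant in an $O(\cdot)$ below depends on $C_1$.

Let $k=\lfloor(d-2)/2\rfloor$, $\ell=\lfloor(n-2)/k\rfloor$ and $N=k\ell$. Split $N$ coordinates into $k$ blocks of length $\ell$. For $j\in[\ell]^k$, let $\chi_j$ be the unit vector with value $k^{-1/2}$ at position $j_l$ of each block $l$.

Draw $j^*$ uniformly and $\zeta\sim N(0,I_N/N)$ independently, and put $w=\zeta+\theta\chi_{j^*}$. With probability at least $0.9$,
$$\|w\|_2\le3,\qquad\|\zeta_I\|_2\le\epsilon\quad\text{whenever }|I|\le2k.\tag{3}$$
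Indeed, Gaussian concentration and a union bound over at most $(e\ell)^{2k}$ sets give $\|\zeta_I\|_2=O(\sqrt{\log\ell/\ell})$. By (2), this is $O(\sqrt{c_0}\,\epsilon)$.

**Lemma E.1.** Suppose that

- a randomized procedure sees $m$ nonadaptive linear measurements of $w$;
- it outputs at most two positions in each block;
- with probability at least $1/2$, these include at least $c_1k$ planted positions, where $c_1=140^{-2}$.

Then $m\ge c_0m_*$.

*Proof.* Fix the randomness of the procedure by averaging. We may take the measurement matrix $S$ to have orthonormal rows. The covariance of $\chi_{j^*}$ is at most $I_N/N$.

Mutual information is at most the average KL divergence to any fixed distribution. Using $N(\theta S\,\mathbb E\chi_{j^*},I_m/N)$ gives
$$I(j^*;Sw)\le\frac{N\theta^2}2\,\mathbb E\|S(\chi_{j^*}-\mathbb E\chi_{j^*})\|_2^2\le\frac{\theta^2m}2 .$$
An output independent of $j^*$ succeeds with probability at most $p_0=2^k(2/\ell)^{c_1k}$. By data processing,
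$$I(j^*;Sw)\ge\tfrac12\log(1/p_0)-\log2=\Omega(k\log\ell),$$
where the last step holds because (2) makes $\ell$ large. Thus $m=\Omega(m_*/C_1^2)$. ∎

### E.2 The Reductions

**Theorem E.2.** Assume (2), and let $f\in\{\exp,\cosh,\sinh\}$.

- **Part 1.** There are a fixed $A$ and a set $\mathcal X\subseteq\mathbb R^d$, with $\mathcal X=\mathbb R^d$ when $f=\exp$, such that the following holds. Suppose a random $S\in\mathbb R^{m\times n}$ and a decoder produce from $(S,Sb)$ a point $\widehat x\in\mathcal X$ with
$$\|c(\widehat x)\|_2\le(1+\epsilon)\inf_{x\in\mathcal X}\|c(x)\|_2,$$
with probability at least $2/3$ for each $b$ in the unit ball. Then $m\ge c_0m_*$.
- **Part 2.** Suppose a random $S\in\mathbb R^{m\times n}$ is, for each $A$, an $\epsilon$-embedding of the chords of $u$ with probability at least $2/3$. Then $m\ge c_0m_*$.

*Proof.* In each case we build a procedure as in Lemma E.1. It succeeds whenever (3) and the assumed guarantee both hold, which has probability at least $0.6$. Unused columns of $A$ are zero.

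**Proof of Part 1 with a constraint set.** Give each block two columns of its own. In these columns, row $i$ of the block is $(\cos\phi_i,\sin\phi_i)$, where $\phi_i=\pi i/(2\ell)$. The remaining rows are zero.

Let $x_j$ equal $\lambda(\cos\phi_{j_l},\sin\phi_{j_l})$ in the columns of block $l$. Take $\mathcal X=\{x_j:j\in[\ell]^k\}$ and $b=w/\sqrt k$, padded with zeros. As $\lambda\to\infty$,
$$\frac{u(x_j)}{\sqrt kf(\lambda)}\to\chi_j,\qquad\frac{c(x_j)}{\sqrt kf(\lambda)}\to\chi_j-w,$$
uniformly for $\|w\|_2\le3$. Fix $\lambda$ so that the second error is at most $\epsilon$.

The output $x_{\widehat j}$ satisfies $\|\chi_{\widehat j}-w\|_2\le\|\chi_{j^*}-w\|_2+O(\epsilon)$. Squaring gives
$$\langle\chi_{\widehat j},w\rangle\ge\langle\chi_{j^*},w\rangle-O(\epsilon).\tag{4}$$
By (3), $\langle\chi_{\widehat j},\chi_{j^*}\rangle\ge1-O(1/C_1)\ge1/2$. So $\widehat j$ contains at least half of the planted positions.

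**Proof of Part 1 for exp without constraints.** Use variables $x_0$ and $s_l,y_l$ for $l\in[k]$, and a large fixed parameter $\tau$. Define the rows as follows.

| Row | Entry of $Ax$ | Entry of $b$ |
|---|---|---|
| first anchor | $0$ | $1/4$ |
| second anchor | $x_0$ | $1/2$ |
| position $i$ of block $l$ | $s_l+y_li-\tau i^2x_0$ | $w_{l,i}/\sqrt k$ |
| any remaining row | $-\tau x_0$ | $0$ |

Under (3), $\|b\|_2\le1$. Below, $o(1)$ refers to $\tau\to\infty$ with $n,d,\epsilon$ fixed, uniformly under (3).

Suppose $x_0\ge1/2$. The logits in a block then have second difference at most $-\tau$. So all but the two largest entries of $u$ in that block are at most $e^{-\tau/2}$ times the largest.

Given such an $x_0$ and a mass $\mu>0$, define the *balanced point* as follows. Choose $y_l$ so that the parabola peaks midway between $j_l^*$ and a neighboring position. Choose $s_l$ so that block $l$ sums to $\mu/k$. The block part $u'$ of this point has entries at most $\mu/(2k)$, so $\|u'\|_2^2\le\mu^2/(2k)$.

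The balanced point with $e^{x_0}=2$ and $\mu=1$ has $\alpha=4+o(1)$. Its residual has norm at most $13/\sqrt k$. Hence $\|c(\widehat x)\|_2\le15/\sqrt k$. Since $k$ is large, the two anchor residuals force
$$\alpha(\widehat x)\in[3.9,4.1],\qquad e^{\widehat x_0}\in[1.9,2.1].$$
So the block part $\widehat u$ of $u(\widehat x)$ has mass $\mu\in[0.7,1.3]$, and $\|\widehat u\|_2\le28/\sqrt k$ by the triangle inequality.

Let $I$ consist of the two largest positions of $\widehat u$ in each block. It carries all but $o(1)$ of the mass, so $\|\widehat u\|_2^2\ge\mu^2/(2k)-o(1)$.

Now let $x'$ be the balanced point with the same $x_0$ and $\mu$ as $\widehat x$, and let $u'$ be its block part. The two points have the same $\alpha$ and the same residuals outside the blocks. Near-optimality gives
$$O(\epsilon/k)\ge\|c(\widehat x)\|_2^2-\|c(x')\|_2^2=\|\widehat u\|_2^2-\|u'\|_2^2+\frac{2\alpha}{\sqrt k}\langle u'-\widehat u,w\rangle .$$
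Thus $\sqrt k\langle u'-\widehat u,w\rangle\le O(\epsilon)$ for large $\tau$.

Up to $o(1)$, both $u'$ and $\widehat u$ are $2k$-sparse with norm $O(1/\sqrt k)$. By (3), the noise $\zeta$ contributes $O(\epsilon)$ to the last expression. Therefore
$$\sqrt k\langle\widehat u,\chi_{j^*}\rangle\ge\sqrt k\langle u',\chi_{j^*}\rangle-O(1/C_1)=\mu/2-o(1)-O(1/C_1)\ge1/4 .$$
The left side is the mass of $\widehat u$ on the planted positions. Those in $I$ thus carry mass at least $1/5$. By Cauchy–Schwarz and $\|\widehat u\|_2\le28/\sqrt k$, there are at least $k/140^2$ of them. The procedure outputs $I$.

**Proof of Part 2.** Write $w=w^+-w^-$, its positive and negative parts. Take the first construction and add the two columns $f^{-1}(2+\sqrt kf(\lambda)w^\pm)$. After division by $\sqrt kf(\lambda)$, the image of $u$ contains points converging to $0$, to $w^\pm$, and to every $\chi_j$ as $\lambda\to\infty$.

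Fix $w$. By the reverse Fatou lemma, with probability at least $2/3$ the guarantee holds for infinitely many integers $\lambda$. In that event, $S$ is an $\epsilon$-embedding of all the vectors $\chi_j$, $w^\pm$ and $\chi_j-w^\pm$.

Polarization gives $|\langle S\chi_j,Sw\rangle-\langle\chi_j,w\rangle|=O(\epsilon)$ for all $j$. So a maximizer $\widehat j$ of $\langle S\chi_j,Sw\rangle$ satisfies (4), and we conclude as before. ∎

## F Main Result

Section F.1 proves the embedding theorems, and Section F.2 gives the applications. Throughout, $\epsilon,\delta\in(0,0.1)$, and $S$ is a Gaussian sketch drawn independently of the data. We take $m$ to be at most the ambient dimension. If the stated bound is larger than that, we use the identity.

### F.1 Embedding Theorems

**Theorem F.1.** Suppose that

- $f\in\{\exp,\cosh,\sinh\}$, $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$ are arbitrary;
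- $m\ge C\epsilon^{-2}(d\log(en/d)+\log(1/\delta))$.

Then, with probability at least $1-\delta$, both of the following hold.

- **Part 1.** $S$ is an $\epsilon$-embedding of $\{u(x)-tb:x\in\mathbb R^d,\ t\in\mathbb R\}$.
- **Part 2.** For every $\mathcal X$, every $L_{\rm reg}\ge0$ and every $\rho\ge1$, an output of Algorithm 1 with $\widetilde L(\widetilde x)\le\rho\inf_{\mathcal X}\widetilde L$ satisfies
$$L(\widetilde x)\le\rho\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\inf_{\mathcal X}L .$$

*Proof.* Apply Lemma B.5 with $\eta=\frac18\sqrt{d/n}$, which gives $K=O(d\log(en/d))$. Since $m\ge d/\epsilon^2$, Lemma A.7 applies and proves Part 1.

Taking $t=\alpha(x)$ gives $(1-\epsilon)^2L\le\widetilde L\le(1+\epsilon)^2L$ everywhere. Part 2 follows. ∎

**Theorem F.2.** Suppose that

- $\psi$ is exp, cosh, sinh, tanh, sigmoid or a block softmax, and $A\in\mathbb R^{n\times d}$ is arbitrary;
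- $m\ge C\epsilon^{-2}(d\log n+\log(1/\delta))$.

Then, with probability at least $1-\delta$, $S$ is an $\epsilon$-embedding of $\{\psi(Ax)-\psi(Ax'):x,x'\in\mathbb R^d\}$.

*Proof.* Apply Lemma C.4 or Lemma C.5 with $\eta=1/(8\sqrt n)$, and then Lemma A.7. ∎

Letting $x'\to x$ shows that, for $\psi=f$, the same $S$ embeds the column space of every Jacobian $\operatorname{diag}(v(x))A$. One sketch therefore approximates $A^\top\operatorname{diag}(v(x))^2A$ spectrally at all points, including adaptively chosen iterates.

### F.2 Application to Attention and Generative Networks

**Corollary F.3 (Attention).** In the setting of Definition 1.1, each of the following holds with probability at least $1-\delta$.

- **Part 1.** If $m\ge C\epsilon^{-2}(d^2\log n+\log(1/\delta))$, then $S$ is an $\epsilon$-embedding of $\{\operatorname{vec}(P(X)-P(X')):X,X'\in\mathbb R^{d\times d}\}$.
- **Part 2.** If $\gamma\in(0,0.1)$ and $m\ge C\epsilon^{-2}(d^2\log(n\log(1/\gamma))+\log(1/\delta))$, then for all $X,Y$,
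$$\big|\|S\operatorname{vec}R(X,Y)\|_2-\|R(X,Y)\|_F\big|\le\epsilon\|R(X,Y)\|_F+\gamma\|A_3Y\|_F .$$

*Proof.* The map $P$ is a block softmax of a linear map with $d^2$ parameters and $n^2$ coordinates. So Part 1 is a case of Theorem F.2.

For Part 2, Lemmas D.1 and A.7 show that $S$ embeds every $\widetilde R$ and that $\|S\|\le3n$. The left side is then at most $\epsilon\|R\|_F+(3n+2)\|R-\widetilde R\|_F$. Lemma D.1 bounds the last term by $\gamma\|A_3Y\|_F$. ∎

**Corollary F.4 (Exact and stable recovery).** Suppose that

- $G(x)=\psi(F(x))$, where $\psi$ is as in Theorem F.2 and $F:\mathbb R^d\to\mathbb R^n$ is piecewise affine with $Q$ pieces;
- $m\ge C\epsilon^{-2}(d\log n+\log(Q/\delta))$.

Then, with probability at least $1-\delta$, $S$ is an $\epsilon$-embedding of all chords of $G$. On this event, let $x^*$ and $e$ be arbitrary, and put $y=SG(x^*)+e$. Every $\widehat x$ with $\|SG(\widehat x)-y\|_2\le\|e\|_2$ satisfies
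$$\|G(\widehat x)-G(x^*)\|_2\le\frac{2\|e\|_2}{1-\epsilon}.$$

*Proof.* Any two values of $F$ lie together in one of $Q^2$ fixed subspaces, each of dimension at most $2d+2$. Apply Theorem F.2 to each, with failure probability $\delta/Q^2$. The last claim follows from $\|S(G(\widehat x)-G(x^*))\|_2\le2\|e\|_2$. ∎

For a ReLU network of depth $D$ and width at most $n$, one has $\log Q=O(Dd\log n)$ [BJPD17]. So $O(Dd\log n)$ noiseless measurements determine every output exactly when the last activation is sigmoid, tanh or softmax, whatever the weights and the input.
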